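# A NEARLY LINEAR LOWER BOUND IN THE CONDITION NUMBER FOR GRADIENT SYSTEMS THAT ARE DEFINITE ALONG THE RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li's convergence theorem for the derivative-free Liu-Storey method allows limit points at which the residual $g$ and its Jacobian $J$ satisfy $g^TJg=0$. We study gradient systems on which this alternative is excluded uniformly: $g=\nabla f$ has a single zero, and $\|J\|\le L$ and $g^TJg\ge\mu\|g\|^2$ everywhere. Let $\kappa=L/\mu$ and $0<\delta<1$. For large $\kappa$, small $\varepsilon$ and sufficiently large dimension, we prove that reducing the residual by a factor $\varepsilon$ takes at least $\kappa^{1-\delta}\log(1/\varepsilon)$ evaluations in the worst case. This holds even for randomized methods that receive $f$ and all its derivatives. Li's method, with parameters tuned to $L$ and $\mu$, needs $O(\kappa\log(1/\varepsilon))$ evaluations. Thus the optimal exponent of $\kappa$ is $1$, whereas it is $1/2$ when $J\succeq\mu I$.

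**Key words:** *Liu-Storey method, nonlinear system of equations, lower complexity bound, infinity Laplacian*

**Mathematics Subject Classification:** *65H10, 90C30, 90C60*

## 1 Introduction

This paper concerns the cost of solving

$$g(x)=0,\tag{1.1}$$

where $g:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J$. Li [7] proposed a derivative-free Liu-Storey method (DF-MLS) for (1.1). Assuming a bounded level set, Li proved that the residuals tend to zero unless every limit point satisfies

$$g(x)^TJ(x)g(x)=0.\tag{1.2}$$

An alternative of this kind goes back to La Cruz, Martínez and Raydan [6]. Grapiglia and Chorobura [4] obtained upper complexity bounds for related methods.

No rate is proved in [7], and all its test problems are gradient systems $g=\nabla f$. For such systems, a uniform way to rule out (1.2) away from the solution is

$$\|J(x)\|\le L,\qquad g(x)^TJ(x)g(x)\ge\mu\|g(x)\|^2,\qquad x\in\mathbb R^n.\tag{1.3}$$

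Put $\kappa=L/\mu$. When $J\succeq\mu I$, conjugate gradients on linear systems and Nesterov's method on nonlinear ones [9] reduce the cost from order $\kappa$ to order $\sqrt\kappa$, up to logarithms. We ask whether Li's theorem can be strengthened to such a rate under (1.3), for DF-MLS or for any other method.

The quantity $g^TJg$ is the infinity Laplacian of $f$; see [3]. Condition (1.3) says that $f$ is strongly convex in the direction of its gradient. Along every gradient trajectory, the residual then decreases exponentially and the value of $f$ is a convex function of time. The latter property is studied for convex $f$ in [1].

The closest earlier result is due to Yue, Fang and Lin [12]. They proved an $\Omega(\kappa\log(1/\varepsilon))$ bound for deterministic first-order methods under the Polyak-Łojasiewicz (PL) inequality. Condition (1.3) implies the PL inequality but is much more restrictive: in one variable it forces convexity. Their bound therefore does not settle our question, and some other restrictions of the PL class do allow acceleration [5]. We know of no earlier lower bound for gradient systems under (1.3) beyond the order $\sqrt\kappa$ inherited from convex problems.

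We prove the lower bound $\kappa^{1-\delta}\log(1/\varepsilon)$ for every $\delta\in(0,1)$, provided that $\kappa$ and the dimension are large and $\varepsilon$ is below an absolute constant. It covers randomized methods that use derivatives of every order, including Newton's method. The examples are smooth, but no uniform bound is imposed on their derivatives beyond the second.

Chains that reveal their variables gradually, the masking of one function by another, and random rotations are established tools [2, 8, 9, 11]. Our contribution is a recursion that preserves (1.3). It multiplies the length of a chain by $N$ and its condition number by only $O(N\log^2N)$.

Section 2 describes the methods. Section 3 gives the upper bound, Section 4 gives the lower bound, and Section 5 concludes.

We use Euclidean norms and write $A[d]=d^TAd$, $\Delta_\infty f=\nabla^2f[\nabla f]$ and $f^*=\min f$. Smooth means $C^\infty$. The letters $c,C$ denote positive absolute constants whose values may change, while $c_N,C_N$ may depend on $N$.

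## 2 Algorithm

We recall the method of [7], writing $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$.

**Algorithm 2.1.** (DF-MLS)

**Step 0.** Choose $x_0$, $t>1/4$, $\rho\in(0,1)$, $\lambda_1,\lambda_2,\lambda_3>0$, an integer $M\ge1$ and a positive summable sequence $\{\eta_k\}$. Put $k=0$ and $d_0=-g_0$.

**Step 1.** If $g_k=0$, stop. If $k\ge1$, put

$$d_k=-g_k-\left(\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}}+t\,\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{(g_{k-1}^Td_{k-1})^2}\right)d_{k-1}.\tag{2.1}$$

**Step 2.** Choose $\alpha_{0,k}$ in a fixed compact subinterval of $(0,\infty)$. For $\alpha=\alpha_{0,k},\rho\alpha_{0,k},\dots$, test $x=x_k+\alpha d_k$ and then $x=x_k-\alpha d_k$. Let $x_{k+1}$ be the first point with

$$\|g(x)\|^2\le\max_{0\le j\le\min\{k,M-1\}}\|g_{k-j}\|^2-\alpha^2\big(\lambda_1\|d_k\|^2+\lambda_2\|d_k\|^4+\lambda_3\|g_k\|^2\big)+\eta_k.\tag{2.2}$$

**Step 3.** Increase $k$ by one and return to Step 1.

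**Remark.** The lower bound applies to every *local method*. Such a method chooses points one at a time and receives the values of $f$ and all its derivatives at each of them. Every point is a measurable function of the previous answers and a random seed. Trial points and the output count as points.

## 3 Convergence Property

**Assumption 3.1.** The function $f$ is of class $C^2$, and $g=\nabla f$ satisfies (1.3) and has exactly one zero $x^*$.

Let $\mathcal F(\mu,L)$ be the class of these functions, in any dimension.

**Lemma 3.1.** *If $g=\nabla f$ satisfies (1.3), then its zero set is nonempty and connected. If $f\in\mathcal F(\mu,L)$, then $x^*$ minimizes $f$, $J(x^*)\succeq\mu I$, and*

$$\mu\|x-x^*\|\le\|g(x)\|,\qquad 2\mu(f(x)-f^*)\le\|g(x)\|^2\le2L(f(x)-f^*).\tag{3.1}$$

*Proof.* Along the flow $x'(r)=-g(x(r))$, condition (1.3) gives $\|g(x(r))\|\le e^{-\mu r}\|g(x(0))\|$. The flow therefore converges locally uniformly to a continuous retraction onto the zero set. The trajectory from $x$ has length at most $\|g(x)\|/\mu$, and $f$ decreases along it by at most $\|g(x)\|^2/(2\mu)$. If the zero is unique, this shows that it is a minimizer and proves the first two inequalities. The third follows from a gradient step of length $1/L$. Since $J(x^*)\succeq0$, the first inequality gives $J(x^*)\succeq\mu I$. □

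In particular, the level sets of $\|g\|$ are bounded, as [7] requires. The next result adapts Polyak's argument [10], with tolerances large enough to accept every first trial.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $0<\varepsilon\le1/2$. Put $\alpha=1/(18(1+t)L)$ and $\Gamma_k=\kappa(1-\alpha\mu/2)^k\|g_0\|^2$. With*

$$\alpha_{0,k}=\alpha,\qquad \eta_k=\big(1+\alpha^2(3\lambda_1+6\lambda_2\Gamma_0+\lambda_3)\big)\Gamma_k,$$

*Algorithm 2.1 finds a point with $\|g(x)\|\le\varepsilon\|g_0\|$ within $144(1+t)\kappa\log(1/\varepsilon)+2$ evaluations.*

*Proof.* Consider first the iteration $x_{k+1}=x_k+\alpha d_k$. We claim that $\|d_k+g_k\|\le\|g_k\|/2$. This holds for $k=0$. If it holds for $k$, then

$$r:=\frac{\|y_k\|\|d_k\|}{|g_k^Td_k|}\le\frac92L\alpha=\frac1{4(1+t)},$$

and (2.1) gives $\|d_{k+1}+g_{k+1}\|\le(r+tr^2)\|g_{k+1}\|$. This proves the claim.

It follows that $f(x_{k+1})\le f(x_k)-\alpha\|g_k\|^2/4$. By (3.1), $f(x_k)-f^*\le\Gamma_k/(2L)$ and $\|g_k\|^2\le\Gamma_k$. Hence every step satisfies (2.2), and the iteration coincides with Algorithm 2.1. Summing the decreases gives

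$$\min_{k\le i<2k}\|g_i\|^2\le\frac{2e^{-\alpha\mu k/2}}{\alpha\mu k}\|g_0\|^2.$$

Take $k=\lceil4\log(1/\varepsilon)/(\alpha\mu)\rceil$. □

## 4 Lower Bound

The notation of this section is independent of Algorithm 2.1. Fix three smooth functions on $\mathbb R$:

- A convex $p$ with $p=0$ on $(-\infty,0]$, $p'>0$ on $(0,\infty)$ and $p(r)=r-\frac12$ for $r\ge1$. Note that $p'\ge\min\{p,1\}$.
- A nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.
- A function $\zeta$ with $0\le\zeta'\le2$, $\zeta=0$ near $0$ and $\zeta(r)=r$ for $|r|\ge1/8$.

We say that a smooth function $h$ *saturates* if, for some $R$ and every $i$, $\partial_ih(y)=0$ whenever $|y_i|\ge R$. Such a function and each of its derivatives are bounded.

**Definition 4.1.** A smooth $Q\in\mathcal F(1,L)$ on $\mathbb R^n$ with $Q^*=0$ is an *$L$-chain of length $k$ and height $\vartheta>0$* if the following hold.

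(i) There are coordinate subspaces $\{0\}=V_0\subset\dots\subset V_k=\mathbb R^n$, with orthogonal projections $\Pi_l$, such that $Q=Q\circ\Pi_{l+1}$ on a neighborhood of $V_l$ for each $l<k$.

(ii) $Q\ge\vartheta$ on $V_{k-1}$.

(iii) $Q$ is the sum of a saturating function and a quadratic polynomial with diagonal Hessian.

The chain is *normalized* if $\vartheta=1$ and $Q(0)\le2$.

We shall build a valley that turns successively into $N$ new coordinates. Each turn is masked by copies of a given chain, and it becomes visible only after a copy has been solved. The decay of the gradient in those copies compensates for the negative curvature of the mask. The Hessian of the valley may depend arbitrarily on $N$, because $N$ stays fixed while $L$ grows.

Let $a$ be a small absolute constant, to be fixed in Lemma 4.2, and let $N$ be large. Put

$$\lambda=a^{-3},\qquad w=a^2/100,\qquad T=\lceil\log^2N\rceil,\qquad D=10NT.$$

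A quantity is *negligible* if it is $O(D^{-i})$ for every $i$ as $N\to\infty$. For example, $D^Ce^{-cT}$ is negligible. For $x=(s,z)\in\mathbb R\times\mathbb R^N$ and $1\le j\le N$, define

$$\gamma_j(s)=\frac a{1+e^{jT-s}},\qquad u_j=z_j-\gamma_j,\qquad\tilde u_j=\gamma_j\zeta(z_j/\gamma_j)-\gamma_j.$$

Then

$$0<\gamma_j'\le\min\{\gamma_j,ae^{-|s-jT|}\},\qquad|\gamma_j''|+|\gamma_j'''|\le C\gamma_j',\qquad\sum_j\gamma_j'\le Ca.\tag{4.1}$$

Call $j$ *low* at $x$ if $|z_j|<\gamma_j/8$. In that case $u_j,\tilde u_j\in[-\frac98\gamma_j,-\frac78\gamma_j]$, and otherwise $\tilde u_j=u_j$. In both cases $\partial_s\tilde u_j\in[-\frac32\gamma_j',-\frac12\gamma_j']$. Put

$$W=\tfrac12\|\tilde u\|^2+e(s),\qquad e(s)=p(-s)+p(s-2D),\qquad\Omega_i=\{W\le iw\}\quad(1\le i\le4).$$

On $\Omega_4$ we have

$$\|u\|\le a,\qquad-1\le s\le2D+1,\qquad s<jT\ \text{ for every low }j.\tag{4.2}$$

Let $\ell=\sqrt{1+\|\gamma'\|^2}$ and $v=(1-s/D)/\ell$, and define $\sigma$ by $\sigma'=-v\ell^2$ and $\sigma(D)=0$. With $H(r)=\sqrt{r^2+D^{-4}}-D^{-2}$, the valley is

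$$P(x)=\sigma(s)+\sum_jG_j(s,u_j),\qquad G_j(s,r)=-v\gamma_j'r+\lambda\big(\tfrac12r^2+\gamma_j'H(r)\big).$$

The term containing $H$ makes the floor sharp enough for the gradient norm to keep decreasing through the turns.

**Lemma 4.2.** *The constant $a$ can be fixed so that, for large $N$, the following hold on $\Omega_4$.*

*(a) $\|\nabla P\|\le C$, $\|\nabla^2P\|\le CD^2$, and $\nabla^2P\succeq A$ for a symmetric matrix $A=A(x)$ with $\|A\|\le C$.*

*(b) $\Delta_\infty P\ge\|u\|^2+c(1-s/D)^2/D$.*

*(c) If $\|\gamma'\|\le12\|u\|$, then $A[\nabla P]$ satisfies the same lower bound, and $|d^TA\nabla P|\le C(\|u\|\|d\|+|d_0|)$ for all $d=(d_0,\bar d)\in\mathbb R\times\mathbb R^N$.*

*(d) If $W\ge w$, then $\nabla W^T\nabla P\ge c$.*

*Proof.* Within this proof, $c$ and $C$ do not depend on $a$; the constants in the statement do. Put

$$\pi_j=\lambda\big(u_j+\gamma_j'H'(u_j)\big),\qquad S=\sum_j\gamma_j'|\pi_j|,\qquad\tau=\partial_sP.$$

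Then $|\pi_j|=\lambda|u_j|+\lambda\gamma_j'|H'(u_j)|$ and $S\le Ca\|\pi\|\le C/a$. Differentiation gives

$$\nabla_zP=\pi-v\gamma',\qquad\tau=-v-u^T(v\gamma')'+\lambda\sum_j\gamma_j''H(u_j)-\pi^T\gamma'.\tag{4.3}$$

Since $v,v',v''$ are bounded and $0\le H(r)\le|r|$, we get $|\tau+v|\le CS$ and $|\tau|\le C/a$. Let $\xi=\nabla_zP-\tau\gamma'=\pi-(\tau+v)\gamma'$. For small $a$,

$$\tfrac12\|\pi\|\le\|\xi\|\le2\|\pi\|,\quad S\le2\sum_j\gamma_j'|\xi_j|,\quad\|u\|\le\|\xi\|,\quad|1-s/D|\le C(|\tau|+\|\xi\|).\tag{4.4}$$

Write $\hat d=\bar d-d_0\gamma'$. The identity $\sigma''+v\gamma'^T\gamma''=\ell/D$ yields

$$\nabla^2P[d]=\Big(\frac\ell D+A_0\Big)d_0^2+2d_0\sum_jA_j\hat d_j+\lambda\|\hat d\|^2+\lambda\sum_j\gamma_j'H''(u_j)\hat d_j^{\,2},\tag{4.5}$$

where

$$A_0=-u^T(v\gamma')''+\lambda\sum_j\gamma_j'''H(u_j)-\pi^T\gamma'',\qquad A_j=-(v\gamma_j')'+\lambda\gamma_j''H'(u_j).$$

Thus $|A_0|\le CS$ and $|A_j|\le C(\gamma_j'+|\pi_j|)$. Define $A$ by omitting the last sum in (4.5). Since $0\le H''\le D^2$, this proves (a). For small $a$, we also obtain

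$$A[\nabla P]\ge\frac{\tau^2}D+\frac{3\lambda}4\|\xi\|^2-\frac{C|\tau|}a\sum_j\gamma_j'|\xi_j|.\tag{4.6}$$

If $|u_j|\ge D^{-2}$, then $|H'(u_j)|\ge1/2$, so $\gamma_j'\le2|\pi_j|/\lambda$. Such indices contribute at most $Ca\|\xi\|^2$ to the last term of (4.6). For the other indices, $H''(u_j)\ge D^2/3$. Completing squares with the last sum in (4.5) bounds their total loss by $C\tau^2/D^2$. Hence

$$\Delta_\infty P\ge\frac{\tau^2}{2D}+\frac\lambda2\|\xi\|^2,$$

and (4.4) gives (b).

If $\|\gamma'\|\le12\|u\|$, then $\|\gamma'\|\le C\|\xi\|/\lambda$, so the whole last term of (4.6) is at most $Ca\|\xi\|^2$. Moreover, $|A_0|$, $\|(A_j)_{j\ge1}\|$ and $\|\xi\|$ are at most $C\lambda\|u\|$. Polarizing the formula for $A[d]$ proves (c).

For (d), note that $\tilde u_j$ and $\pi_j$ have the same sign. Where $e\ne0$, the vector $\gamma'$ is negligible and $\tau=s/D-1+o(1)$. Thus $e'\tau\ge e/2$ throughout $\Omega_4$, and

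$$\nabla W^T\nabla P\ge\lambda\sum_{j\text{ not low}}u_j^2-Ca\|\gamma'\|+\frac e2+\tau\,\tilde u^T\partial_s\tilde u.\tag{4.7}$$

The last term is at most $C\|\gamma'\|$ in absolute value. Since $W\ge w$, one of three cases occurs.

1. The indices that are not low contribute at least $w/3$ to $W$. Then (4.7) is at least $c/a-Ca$.
2. We have $e\ge w/3$. Then (4.7) is at least $w/6-o(1)$.
3. The low indices contribute at least $w/3$. By (4.2), all but the least one, $j$, contribute negligibly. Hence $\gamma_j\ge ca$ and $jT-C\le s<jT$. It follows that $\gamma_j'\ge ca$, $\gamma_j''\ge0$, and all other $\gamma_i'$ are negligible. Therefore $\tilde u^T\partial_s\tilde u\ge ca^2$, and (4.3) gives $\tau\ge c/a-C$. Now (4.7) is at least $ca-Ca^2$.

Fixing $a$ small enough proves (d). □

From now on $a$ is fixed. To control the construction at infinity, put $Z(x)=\zeta(s)^2+\sum_j\zeta(z_j)^2$.

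**Lemma 4.3.** *For large $N$, there is a smooth $\widehat W\ge W$ that equals $W$ near $\Omega_4$, equals $Z$ outside a compact set, and has no stationary point where $\widehat W\ge w$. Near any point with $z_j=0$, it does not depend on $z_j$.*

*Proof.* Suppose that $W\ge w$ and $\nabla_zW=0$. Then every index with $\tilde u_j\ne0$ is low, so $\tilde u_j\partial_s\tilde u_j>0$ for each such index. If $s\ge0$, this gives $\partial_sW>0$. If $s<0$, then $\tilde u$ is negligible and $e\ge w/2$, so $\partial_sW<0$.

For fixed $N$, the functions $s\gamma_j'(s)$ are bounded. Consequently, $x^T\nabla W>0$, $x^T\nabla Z>0$ and $Z\ge W$ for large $\|x\|$. Take

$$\widehat W=\chi(Z/R)W+(1-\chi(Z/R))Z$$

with $R$ large. Then $x^T\nabla\widehat W>0$ wherever $Z\ge R$. The last assertion holds for both $W$ and $Z$. □

We next define the masks. A function $B(s,z_j)$ is *of type $j$* if it vanishes for $|z_j|\ge\gamma_j/2$ and

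$$|\partial_s^i\partial_{z_j}^lB|\le C\gamma_j^{2-l}\qquad(i+l\le2,\ -1\le s\le2D+1).\tag{4.8}$$

By (4.1) and $H''(r)\le1/|r|$, both $\tilde u_j^2-u_j^2$ and

$$E_j=G_j(s,\tilde u_j)-G_j(s,u_j)$$

are of type $j$. On the support of such a function, $\gamma_j\le2|u_j|$ and $|\partial_{z_j}P|\le C\gamma_j$. Hence a sum of one function of each type has gradient and Hessian bounded by $C$ on $\Omega_4$. The same bounds then hold for $W$.

Choose a smooth $\varphi\ge0$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\varphi(r-i)=1$, and write $\varphi_{j,i}=\varphi(jT-s-i)$. Let $I_j=\{(j,i):i\in\mathbb Z,\ 0\le i\le T/4\}$. For $\nu=(j,i)\in I_j$, put $b_\nu=b_0e^{-2i}$. The absolute constant $b_0$ is chosen so that $|\varphi_{j,i}E_j|\le b_\nu$ on $\Omega_4$. Then $\sum_\nu b_\nu\le CN$. With $\chi_1=\chi(W/w-1)$ and $\chi_2=\chi(W/w-2)$, define

$$E=\sum_j\sum_{i>T/4}\varphi_{j,i}E_j,$$

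$$B_\nu=\chi_1\varphi_{j,i}E_j+b_\nu\chi_2\Big[25\,\chi(|jT-s-i|)\,\chi(4|z_j|/\gamma_j)+32\,\chi(8-10s/D)\Big].$$

Let $\Omega_0=\Omega_1\cap\{s\ge0.8D\}$. The functions $B_\nu$ are supported in $\Omega_4$, and

$$B_\nu\ge-b_\nu,\qquad B_\nu\le26b_\nu\ \text{ if }s\le D/2,\qquad B_\nu=32b_\nu\ \text{ near }\Omega_0.\tag{4.9}$$

For a constant vector $\theta$ with entries $\theta_\nu\in[0,1]$, put

$$F_\theta=\psi(\widehat W)+\chi_1(P+E)+\sum_\nu\theta_\nu B_\nu,$$

where $\psi$ is chosen in the next lemma. Let $\Theta=\sum_\nu b_\nu\theta_\nu^3$ if $s\le D/2$, and $\Theta=0$ otherwise.

**Lemma 4.4.** *There are absolute constants $K\ge1$ and $c_1\in(0,1/2]$ with the following property. For large $N$, there is a smooth convex $\psi$, zero on $(-\infty,w]$, affine for large arguments and with $\psi(2w)\ge D$, such that for all $\theta$,*

$$\nabla^2F_\theta\succeq\frac{I}{2D}\ \text{ on }\Omega_0,\qquad\Delta_\infty F_\theta+K\Theta\ge\frac{c_1}D\big(1+\|\nabla F_\theta\|^2\big)\ \text{ outside }\Omega_0.\tag{4.10}$$

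*Proof.* We first study $P_\theta=P+E+\sum_\nu\theta_\nu B_\nu$ on $\Omega_2$, where $\chi_1=\chi_2=1$. We claim that

$$\|\nabla P_\theta\|\le C,\qquad\nabla^2P_\theta\succeq-CI,\qquad\|\nabla P_\theta-\nabla P\|\le C\Theta^{1/3}+o(1),\tag{4.11}$$

$$\Delta_\infty P_\theta+C\Theta\ge c/D\quad\text{on }\Omega_2\setminus\Omega_0.\tag{4.12}$$

Suppose that $s>D/2$. The first two derivatives of $P$ differ negligibly from those of

$$\frac{(D-s)^2}{2D}+\frac\lambda2\sum_j(z_j-a)^2.$$

The difference $P_\theta-P$ has gradient $O(N/D)=o(1)$ and Hessian $O(N/D^2)=o(1/D)$. Thus $\nabla^2P_\theta\succeq I/(2D)$, and $\|\nabla P_\theta\|\ge c$ outside $\Omega_0$. This proves the claims in this case, as well as the first part of (4.10).

Suppose that $s\le D/2$, and put $B=\sum_\nu\theta_\nu B_\nu$. Outside the supports of the $B_\nu$, Lemma 4.2(b) gives $\Delta_\infty(P+B)\ge c/D$. Any other point lies in at most five supports, all with the same $j$. For these indices,

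$$c\gamma_j^2\le b_\nu\le C\gamma_j^2,\qquad|s-jT|\le T/2,\qquad\|\gamma'\|\le6\gamma_j\le12\|u\|.$$

Let $\bar\theta$ be the largest of their coefficients. Then $B$ satisfies (4.8) with an extra factor $\bar\theta$. In particular, $\|\nabla B\|\le C\bar\theta\gamma_j\le C\Theta^{1/3}$ and $|\nabla^2B[\nabla P+\nabla B]|\le C\bar\theta\gamma_j^2$. Lemma 4.2(c) gives

$$\begin{aligned}\Delta_\infty(P+B)&\ge A[\nabla P+\nabla B]-C\bar\theta\gamma_j^2\\&\ge c/D+\|u\|^2-C\bar\theta\gamma_j\|u\|-C\bar\theta\gamma_j^2\\&\ge c/D+(1/8-C\bar\theta)\gamma_j^2\ \ge\ c/D-C\bar\theta^3\gamma_j^2.\end{aligned}$$

The last step holds because $1/8-C\bar\theta$ is negative only when $\bar\theta\ge c$.

It remains to add $E$. Its $j$th summand is of type $j$ and is supported where $\gamma_j$ is negligible. There $|\partial_{z_j}P_\theta|\le C\gamma_j$. Thus $\nabla E$ and $\nabla^2E[\nabla P_\theta]$ are negligible, while $\|\nabla^2E\|\le C$. Since $\|\nabla^2(P+B)\|\le CD^2$, adding $E$ changes $\Delta_\infty$ negligibly. This proves (4.11) and (4.12), and hence (4.10) on $\Omega_1$.

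Now choose $w_1>4w$ so large that, on a neighborhood of $\{\widehat W\ge w_1\}$, we have $\widehat W=Z$, $W>4w$ and $\Delta_\infty Z\ge\|\nabla Z\|^2\ge1$. For a large $M$ depending on $N$, take $\psi$ as in the statement with

$$\psi'(2w)\ge M,\qquad\psi''\ge M\psi'\ \text{ on }[w,w_1].$$

For instance, let $\psi'(r)$ be a large multiple of $e^{Mr}p'(r-w)$ for $r\le w_1$. Write $d=\nabla F_\theta$ and consider the three remaining regions.

On $\{w<W\le2w\}$, Lemma 4.2(d) gives $\|\nabla W\|\ge c$. Together with (4.11), it also gives

$$\nabla W^Td\ge c(1+\psi'),\tag{4.13}$$

unless both $\Theta\ge c$ and $\psi'\le C$. In that exceptional case, $\|d\|\le C$ and $\nabla^2F_\theta\succeq-CI$, so (4.10) holds for a large absolute $K$. When (4.13) holds and $M$ is large,

$$\Delta_\infty F_\theta\ge\Delta_\infty P_\theta+(c\psi''-C_N\psi')(1+\psi')^2\ge\Delta_\infty P_\theta+\psi'^2.$$

Since $\|d\|^2\le C(1+\psi'^2)$, (4.12) gives (4.10).

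On the compact set $\{2w\le\widehat W\le w_1\}$, Lemma 4.3 gives $\nabla\widehat W^Td\ge c_N\psi'$ and $\|d\|\le C_N\psi'$ for large $M$. Hence $\Delta_\infty F_\theta\ge(c_NM-C_N)\psi'^3\ge1+\|d\|^2$.

Finally, on $\{\widehat W\ge w_1\}$ we have $F_\theta=\psi(Z)$, so $\Delta_\infty F_\theta\ge\psi'\|d\|^2\ge1+\|d\|^2$. □

The following lemma is the recursion. It uses copies of a chain to supply the term $K\Theta$ in (4.10).

**Lemma 4.5.** *For each large $N$ there is $L_N\ge1$ with the following property. If $L\ge L_N$ and $Q$ is a normalized $L$-chain of length $k$, then there is a normalized $(CDL)$-chain $Q^+$ of length $Nk$ with $\|\nabla Q^+(0)\|\le C$.*

*Proof.* Fix a smooth convex $\Psi$ with $\Psi(0)=0$, $10\le\Psi'\le11$, $\Psi''>0$ on $[0,4]$ and $\Psi''=0$ on $[5,\infty)$. Put $\tilde Q=\Psi\circ Q$ and $r=\|\nabla\tilde Q\|^2$. The chain rule and (3.1) give

$$\|\nabla^2\tilde Q\|\le CL,\qquad\Delta_\infty\tilde Q\ge10r,\qquad\Delta_\infty\tilde Q\ge10r+cr^2\ \text{ where }Q\le4.\tag{4.14}$$

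Introduce a block of variables $y_\nu$ for each $\nu$, and define

$$F(x,y)=F_0(x)+\sum_\nu b_\nu\,p\Big(\tilde Q\big(Kb_\nu^{-1/2}y_\nu\big)+\frac{B_\nu(x)}{b_\nu}-30\Big),\tag{4.15}$$

where $F_0$ is $F_\theta$ with $\theta=0$. At a given point, let $\theta_\nu$ be the value of $p'$ in the $\nu$th term. Let $Q_\nu$, $r_\nu$ and $\Delta_\nu$ be the values of $Q$, $r$ and $\Delta_\infty\tilde Q$ at $Kb_\nu^{-1/2}y_\nu$. By (4.9) and (3.1):

- If $\theta_\nu<1$, then $Q_\nu\le4$ and $r_\nu\le CL$.
- If $\theta_\nu>0$ and $s\le D/2$, then $Q_\nu\ge1/3$ and $r_\nu\ge1$.
- If $x\in\Omega_0$, then every $\theta_\nu=1$.

*Condition (1.3).* The Hessian of $F$ is the block diagonal matrix with blocks $\nabla^2F_\theta$ and $\theta_\nu K^2\nabla^2\tilde Q$, plus positive semidefinite terms containing $p''$. The $\nu$th such term vanishes if $\theta_\nu=1$. Otherwise its quadratic form is at most $C_N\|d_x\|^2+CL\|d_\nu\|^2$, where $d_x,d_\nu$ are the blocks of the argument. Thus $\|\nabla^2F\|\le CL+C_N$, which is $O(L)$ for $L\ge L_N$. Also,

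$$\Delta_\infty F\ge\Delta_\infty F_\theta+\sum_\nu b_\nu\theta_\nu^3K^4\Delta_\nu,\qquad\|\nabla F\|^2=\|\nabla F_\theta\|^2+\sum_\nu b_\nu\theta_\nu^2K^2r_\nu.$$

By (4.14),

$$\theta_\nu^3K^4\Delta_\nu-\frac{c_1}D\theta_\nu^2K^2r_\nu\ge K^4\theta_\nu^3r_\nu-\frac C{D^2}.$$

For $\theta_\nu=1$ this holds without the last term. For $\theta_\nu<1$ it follows by completing the square in $\theta_\nu K^2r_\nu$. Multiply by $b_\nu$ and sum. The right side becomes at least $K\Theta-CN/D^2$, and it is nonnegative when $x\in\Omega_0$. Since $N/D^2=o(1/D)$, Lemma 4.4 gives

$$\Delta_\infty F\ge\frac{c_1}D\|\nabla F\|^2,$$

with strict inequality when $x\notin\Omega_0$. Every stationary point therefore has $x\in\Omega_0$. At such a point each copy of $Q$ is at its minimizer, and the Hessian of $F$ is positive definite. By Lemma 3.1, there is exactly one stationary point.

*Property (i).* For $1\le j\le N$ and $0\le l<k$, let $V^+_{(j-1)k+l}$ be given by

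$$z_j=\dots=z_N=0,\qquad y_\nu\in V_l\ \ (\nu\in I_j),\qquad y_\nu=0\ \ (\nu\in I_{j'},\ j'>j).$$

Replace $V_0^+$ by $\{0\}$, and let $V_{Nk}^+$ be the whole space. Consider a point of $V^+_{(j-1)k+l}$. By (4.2), either $x\notin\Omega_4$ or $s<jT$. In both cases, $B_\nu$ vanishes nearby for $\nu\in I_{j'}$ with $j'>j$. Since $\tilde Q(0)\le22$, the corresponding terms of (4.15) vanish nearby. For $\nu\in I_j$, the function $F$ depends locally on $y_\nu$ only through $\Pi_{l+1}y_\nu$.

It remains to show that $F$ is locally independent of $z_j,\dots,z_N$. This is true of $W$ and $\widehat W$, which settles the case $x\notin\Omega_4$. Suppose that $s<jT$. For $j'>j$, the sum $E$ contains all of $E_{j'}$, and so replaces $G_{j'}(s,u_{j'})$ by $G_{j'}(s,\tilde u_{j'})$.

Now let $\nu=(j,i)\in I_j$. If $\chi_1\varphi_{j,i}$ vanishes nearby, then $B_\nu$ is locally independent of $z_j$. Otherwise $B_\nu\ge24b_\nu$ at the point. Since $Q_\nu\ge1$, the argument of $p$ is at least $4$, where $p$ is affine with slope one. These terms and $\chi_1E$ therefore supply exactly $\chi_1E_j$. This replaces $\chi_1G_j(s,u_j)$ by $\chi_1G_j(s,\tilde u_j)$, which is locally independent of $z_j$.

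*Property (iii).* Outside a compact set, $F_0$ is an affine function of $Z$, and $Z-\|x\|^2$ saturates. Each other term of (4.15) is a multiple of a copy of $Q$ plus a saturating function. Indeed, $Q$ tends to infinity, $p$ and $\Psi$ are eventually affine, and $B_\nu$ has compact support.

*Normalization.* Since $\int(\ell-1)\,ds\le CN$, on $\Omega_4$ we have

$$P+E=(D-s)^2/(2D)+O(N).$$

Hence $F\ge-CN$. Evaluating at $x=(D,\gamma(D))$, with all copies of $Q$ minimized, shows that $F^*=O(N)$. Near the origin $F=P+E$, so $F(0)=D/2+O(N)$ and $\|\nabla F(0)\|\le C$. If $z_N=0$, then either $W\ge2w$ or $s<D/10$. In both cases $F\ge0.4D-O(N)$. Thus

$$Q^+(X)=\frac3D\Big(F\big(DX/\sqrt{3c_1}\big)-F^*\Big)$$

has all the required properties for large $N$. □

To obtain the dependence on $\varepsilon$, we join chains of decreasing size.

**Lemma 4.6.** *Let $Q$ be a normalized $L$-chain of length $k$, and let $b=c_2L^{-3}$ for a small absolute constant $c_2$. For every $m\ge1$, there is a $(CL)$-chain of length $mk$ and height $b^{m-1}/2$ whose gradient at zero has norm $2\|\nabla Q(0)\|$.*

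*Proof.* Put $Q_j=Q(b^{-j/2}y_j)$ for $0\le j<m$. Let $h(r)=r-p(r-3)$, which equals $r$ for $r\le3$ and is constant for $r\ge4$. Define

$$F=\sum_{j<m}b^j\Big[Q_j-\Big(1-\prod_{i<j}\chi(4Q_i)\Big)h(Q_j)\Big].$$

All summands are nonnegative, and $F^*=0$. Where every $Q_j<1/4$, we have $F=\sum b^jQ_j$, which satisfies (1.3) with $\mu=1$.

At any other point, let $j_0$ be the first index with $Q_{j_0}\ge1/4$. Let $\mathcal J$ consist of the indices $j\le j_0$ and those with $Q_j>4$. Write $F=\bar F+R$ with $\bar F=\sum_{j\in\mathcal J}b^jQ_j$. Locally,

$$R=\sum_{j>j_0}b^j\Phi_j(Q_{j_0},\dots,Q_j).$$

The first and second partial derivatives of $\Phi_j$ are bounded by $C$, and those involving an argument greater than $4$ vanish. If $Q_i\le4$, then $\|\nabla Q_i\|\le C\sqrt L\,b^{-i/2}$ by (3.1). Always $\|\nabla^2Q_i\|\le Lb^{-i}$. Summing geometric series gives

$$\|\nabla R\|\le C\sqrt{Lb^{j_0+1}},\qquad\|\nabla^2_{y_iy_j}R\|\le CLb^{|i-j|/2},\qquad\|\nabla^2_{y_{j_0}y_{j_0}}R\|\le CLb.$$

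In particular, $\|\nabla^2F\|\le CL$. Among the blocks in $\mathcal J$, the function $R$ depends only on $y_{j_0}$. Since $\|\nabla\bar F\|^2\ge b^{j_0}/2$, we have $\|\nabla R\|\le C\sqrt{Lb}\,\|\nabla\bar F\|$. For small $c_2$, therefore,

$$\Delta_\infty F\ge\big(1-CLb-CL\sqrt{Lb}\big)\|\nabla\bar F\|^2\ge\tfrac12\|\nabla F\|^2>0.$$

Hence $2F\in\mathcal F(1,CL)$.

For the subspace with index $jk+l$, where $l<k$, require $y_j\in V_l$ and $y_i=0$ for $i>j$. Near this subspace all summands after the $j$th vanish, which proves (i). On the last such subspace $j_0$ exists, so $F\ge b^{j_0}/4\ge b^{m-1}/4$. This proves (ii) for $2F$. Property (iii) holds because $F-\sum b^jQ_j$ saturates. Finally, $F=Q_0$ near zero. □

The next lemma passes from chains to local methods. We first make the function radial at infinity, so that distant queries reveal nothing.

**Lemma 4.7.** *Let $Q$ be an $L$-chain on $\mathbb R^{n_0}$ of length $k$ and height $\vartheta$. For all large $n$, there is a smooth $f\in\mathcal F(1/4,CL)$ on $\mathbb R^n$ with $\|\nabla f(0)\|=\|\nabla Q(0)\|$ and the following property. Let $U$ be a uniformly random orthogonal matrix, and apply any local method to $f_U(x)=f(U^Tx)$. With probability at least $0.99$, its first $k$ points all satisfy $\|\nabla f_U(x)\|^2\ge\vartheta/4$.*

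*Proof.* Choose a smooth even $\omega$ supported in $[-1,1]$, equal to $r^2/2$ near zero, with $-1/2\le\omega''\le1$. It is obtained by choosing $\omega''$ with $\int_0^1\omega''=\int_0^1r\omega''=0$. Write $x=(y,y')$ with $y\in\mathbb R^{n_0}$, and put

$$\bar Q(y)=Q(y)+\varrho^2\sum_i\omega(y_i/\varrho),\qquad f_1(x)=\bar Q(y)+\tfrac12\|y'\|^2.$$

On a small ball about the minimizer of $Q$, we have $\nabla^2Q\succeq\frac34I$, and hence $\nabla^2\bar Q\succeq\frac14I$. Outside that ball, $\|\nabla Q\|$ is bounded below, while $\|\nabla\bar Q-\nabla Q\|\le\varrho\sqrt{n_0}$. Thus $\Delta_\infty\bar Q\ge\frac14\|\nabla\bar Q\|^2>0$ there for small $\varrho$. Fix $\varrho$ so that $f_1\in\mathcal F(1/4,L+1)$ and $|\bar Q-Q|\le\vartheta/8$.

By (iii), $f_1=q+h$, where $h$ saturates and depends only on $y$, and $\nabla^2q$ is constant and diagonal. Letting $y$ tend to infinity along the axes in (3.1) shows that $I\preceq\nabla^2q\preceq LI$. For large $R$, define

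$$f=f_1+R\,p\Big(\frac{L\|x\|^2-f_1}R-1\Big),\tag{4.16}$$

and let $\theta$ be the value of $p'$. In the following estimates, $O(1)$ is independent of $x$, $R$ and $n$. With the diagonal matrix $\Lambda=(1-\theta)\nabla^2q+2\theta LI\succeq I$, we have

$$\nabla f=\Lambda x+O(1),\qquad\nabla^2f\succeq\Lambda+(1-\theta)\nabla^2h.$$

The rows and columns of $\nabla^2h$ that belong to large coordinates vanish. Hence $\nabla^2h[\nabla f]=O(1)$ and $\Delta_\infty f\ge\|\nabla f\|^2-O(1)$. If $\theta>0$, then $L\|x\|^2\ge R-O(1)$, so $\Delta_\infty f\ge\frac14\|\nabla f\|^2>0$ for large $R$. If $\theta<1$, then $L\|x\|^2\le CR$, so the Hessian term containing $p''$ has norm at most $CL$. Therefore $f\in\mathcal F(1/4,CL)$.

For large $R$, we have $f=f_1$ near zero and near the minimizer of $Q$, so $f^*\le\vartheta/8$. There is also a radius $R_1\ge\sqrt\vartheta$, independent of $n$, beyond which $f=L\|x\|^2-3R/2$.

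By (i), (ii) and compactness, there is $\varrho_1>0$, independent of $n$, such that $\|x\|<R_1+1$ and $\operatorname{dist}(y,V_l)<\varrho_1$, with $l<k$, imply

$$Q(y)\ge\tfrac34\vartheta,\qquad f_1(x)=\bar Q(\Pi_{l+1}y)+\tfrac12\big(\|x\|^2-\|\Pi_{l+1}y\|^2\big).\tag{4.17}$$

At these points $f-f^*\ge\vartheta/2$, so $\|\nabla f\|^2\ge\vartheta/4$. The latter bound also holds for $\|x\|>R_1$. Let $f^{(l)}$ be the function on $\mathbb R^n$ obtained by inserting the expression (4.17) for $f_1$ into (4.16).

Fix the seed of the method and simulate a run $x_0,\dots,x_{k-1}$. Answer $x_l$ using $L\|x\|^2-3R/2$ if $\|x_l\|>R_1$, and using $f^{(l)}(U^Tx)$ otherwise. Then $x_l$ depends only on the columns of $U$ indexed by the coordinates of $V_l$. Given those columns, each other column is uniform on the unit sphere of a space of dimension at least $n-n_0$. Let $y_l$ be the first block of $U^Tx_l$. Markov's inequality gives

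$$\Pr\big\{\|x_l\|\le R_1\text{ and }\operatorname{dist}(y_l,V_l)\ge\varrho_1\text{ for some }l<k\big\}\le\frac{kn_0R_1^2}{(n-n_0)\varrho_1^2}.$$

This is below $0.01$ for large $n$. Outside this event, induction shows that the simulated run is the true run, and the gradient bound holds at all its points. Averaging over the seed completes the proof. □

We can now state the main result.

**Theorem 4.8.** *There is an absolute constant $\varepsilon_0\in(0,1/2]$ such that the following holds for every $\delta\in(0,1)$. Suppose that $\kappa=L/\mu\ge\kappa_0(\delta)$, $0<\varepsilon\le\varepsilon_0$, and $n$ is sufficiently large in terms of $\delta$, $\kappa$ and $\varepsilon$. Then there is a probability distribution on smooth functions $f\in\mathcal F(\mu,L)$ on $\mathbb R^n$ such that, for every local method, with probability at least $0.99$,*

$$\|\nabla f(x)\|>\varepsilon\|\nabla f(0)\|$$

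*at each of its first $\lfloor\kappa^{1-\delta}\log(1/\varepsilon)\rfloor$ points.*

*Proof.* The function $\frac12(y-\frac32)^2$ is a normalized $L_N$-chain of length one. Applying Lemma 4.5 $i$ times gives a normalized $L_N(CD)^i$-chain of length $N^i$. Since $\log N/\log(CD)\to1$, we can fix $N$ so that this ratio exceeds $1-\delta/2$. For every sufficiently large $L'$, there is then a normalized $L'$-chain $Q$ of length $k\ge(L')^{1-\delta/2}$ with $\|\nabla Q(0)\|\le C$.

Apply Lemma 4.6 with $b=c_2(L')^{-3}$ and

$$m=1+\left\lfloor\frac{\log(1/\varepsilon)}{\log(1/b)}\right\rfloor,$$

and then apply Lemma 4.7. Multiply the resulting random function by $4\mu$. It belongs to $\mathcal F(\mu,L)$ if $L'=c\kappa$ with $c$ small. With probability at least $0.99$, the first $mk$ points satisfy

$$\|\nabla f(x)\|^2\ge cb^{m-1}\|\nabla f(0)\|^2\ge c\varepsilon\|\nabla f(0)\|^2>\varepsilon^2\|\nabla f(0)\|^2,$$

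provided that $\varepsilon_0$ is small enough. Finally, for large $\kappa$,

$$mk\ge\frac{c\,\kappa^{1-\delta/2}}{\log\kappa}\log(1/\varepsilon)\ge\kappa^{1-\delta}\log(1/\varepsilon).\qquad\square$$

Combining Theorems 3.2 and 4.8 gives the following corollary.

**Corollary 4.9.** *Let $\mathcal N(\kappa,\varepsilon)$ be the least number of points with which, in every dimension, some local method finds $\|g(x)\|\le\varepsilon\|g(0)\|$ with probability at least $1/2$ for each $f\in\mathcal F(\mu,L)$. Then, uniformly for $0<\varepsilon\le\varepsilon_0$,*

$$\mathcal N(\kappa,\varepsilon)=\kappa^{1+o(1)}\log(1/\varepsilon)\qquad(\kappa\to\infty).$$

*Algorithm 2.1, with $t$ fixed and the parameters of Theorem 3.2, attains this order.*

## 5 Conclusion

On gradient systems satisfying Assumption 3.1, the convergence theorem of [7] can be sharpened to the bound $O(\kappa\log(1/\varepsilon))$ by tuning the parameters. No dimension-independent bound improves on this by a fixed power of $\kappa$, even with randomization and exact Jacobians. A guarantee of conjugate gradient speed therefore needs more than symmetry and definiteness along the residual. Whether the factor $\kappa^{-\delta}$ in the lower bound can be removed remains open, as does the smallest dimension in which the bound holds.

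## References

[1] G. Barzilai, O. Shamir and M. Zamani, Are convex optimization curves convex?, arXiv:2503.10138, 2025.

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[3] M.G. Crandall, L.C. Evans and R.F. Gariepy, Optimal Lipschitz extensions and the infinity Laplacian, *Calc. Var. Partial Differential Equations* 13 (2001) 123–139.

[4] G.N. Grapiglia and F. Chorobura, Worst-case evaluation complexity of derivative-free nonmonotone line search methods for solving nonlinear systems of equations, *Comput. Appl. Math.* 40 (2021).

[5] J. Hermant, Acceleration for Polyak-Łojasiewicz functions with a gradient aiming condition, arXiv:2602.10022, 2026.

[6] W. La Cruz, J.M. Martínez and M. Raydan, Spectral residual method without gradient information for solving large-scale nonlinear systems of equations, *Math. Comp.* 75 (2006) 1429–1448.

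[7] M. Li, A Liu-Storey conjugate gradient method for solving large-scale nonlinear system of equations with global convergence, *Pac. J. Optim.* 16 (2020) 489–505.

[8] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[10] B.T. Polyak, Gradient methods for the minimisation of functionals, *USSR Comput. Math. Math. Phys.* 3 (1963) 864–878.

[11] B. Woodworth and N. Srebro, Lower bound for randomized first order convex optimization, arXiv:1709.03594, 2017.

[12] P. Yue, C. Fang and Z. Lin, On the lower bound of minimizing Polyak-Łojasiewicz functions, in *Proceedings of the 36th Conference on Learning Theory*, 2023; arXiv:2212.13551.
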